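# SMOOTH OPTIMAL FEEDBACK IS GENERICALLY LINEAR IN QUADRATIC GAUSSIAN PROBLEMS WITH A WELL INFORMED FIRST CONTROLLER

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\xi=(\xi_1,\cdots,\xi_k)$, $k\geqq2$, be a centered Gaussian vector with nonsingular covariance $\Gamma$. Suppose that $k$ controllers act in turn, according to

$$y_i=\xi_i+\sum_{j<i}D_{ij}u_j,\qquad u_i=\gamma_i(y_i).\tag{1.1}$$

The observation $y_i$ has $q_i$ components and the control $u_i$ has $n_i$. Write $n=n_1$ and $\ell=\sum n_i$. A *strategy* is a list $\gamma$ of Borel laws $\gamma_i$ for which $E|u|^2<\infty$. It is *optimal* if it minimizes

$$J(\gamma)=E[u'Ru-2u'S\Gamma^{-1}\xi]\tag{1.2}$$

over all strategies. Here $R$ is positive definite, and a prime denotes transposition. Any quadratic form in $u$ and in centered variables jointly Gaussian with $\xi$, if strictly convex in $u$, reduces to (1.2) by conditioning on $\xi$ and dropping a constant.

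The main example is memoryless output feedback for a linear system,

$$X_{i+1}=A_iX_i+b_iu_i+\omega_i,\qquad y_1=X_1,\qquad y_i=c_iX_i+\eta_i,\quad i\geqq2.\tag{1.3}$$

The vectors $X_1,\omega_i,\eta_i$ are independent centered Gaussians, and $X_1$ and the $\eta_i$ are nondegenerate.

Kushner [8, Section 4] obtained a multiplier rule for feedback laws, including laws which see only a function of the state. It requires the optimal laws to have bounded and continuous derivatives. Witsenhausen [16] had shown that the optimal laws for (1.1) can be nonlinear, and one would like to find such laws from the necessary conditions. This raises the question whether a nonlinear optimum can have the required smoothness.

We show that, for a large class of problems, it cannot. The main result, Theorem 5.1, allows any number of controllers and makes three assumptions.

1. The first controller has more than $n$ directions of private information. A direction is private if its effect on the later observations is zero or can be cancelled by $u_1$.
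2. Each later observation is affected by some earlier control.
3. The controllers which both receive and send signals satisfy a rank condition. Given the second assumption, this is automatic if their observations are scalar, and it is empty if $k=2$.

*Then, for every $R$ and almost every $S$, an optimal strategy with Lipschitz laws is linear, and is the only optimal strategy.* Moreover, linear strategies fail to be optimal on a nonempty open set of $S$. For almost every $S$ in that set, the problem has no global solution in the class of [8].

For (1.3) with scalar controls and scalar later outputs, $A_1$ invertible and $c_{i+1}b_i\neq0$, the assumptions say only that the initial state is not observable from the later outputs. When $k=2$, $D_{21}$ is invertible and $q_1>n$, we obtain more: for almost every $S$, an optimal first law is either linear or discontinuous.

Linear laws are known to be optimal for static information [12], for partially nested information [7], and for certain special costs [2]. What is known about the regularity of nonlinear optima concerns mainly Witsenhausen's scalar example. Wu and Verdú [18] proved that its optimal signal is increasing and has an analytic left inverse. Lu and Li [9] determined when it is linear. Etesami and Touri [6] showed that otherwise it has no closed form, and extended this to some problems with more controllers. Their Section 1.4 reports recent proofs of infinitely many jumps for parts of the parameter range. We know of no earlier theorem that deduces linearity from smoothness for vector problems with many controllers. The scalar example has exactly $n$ private directions and is not covered here. It is covered, for all its parameters, once the first controller is also told a random target (Example 6.1).

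The proof has two parts. A convexity argument shows that a uniformly continuous optimal first law can be taken to be linear in some direction. A new necessary condition then spreads this linearity to every direction and every controller. That condition says that, for almost every cost, a polynomial relation among the optimal regression coefficients must survive every first variation of the strategy.

Section 2 collects the tools. Section 3 proves the necessary condition, and Section 4 treats the first controller. The main theorem is in Section 5, and Section 6 gives the results for two controllers.

## 2. Mathematical background

The block matrix $D=(D_{ij})$ is strictly lower triangular. Its $j$th block row and column are $D_{j\cdot}$ and $D_{\cdot j}$, and similarly for other matrices. We write $\partial$ for a Jacobian, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\pi=\Gamma^{-1}\xi$. A strategy has *linear growth* if $|\gamma_i(y)|\leqq C(1+|y|)$ for all $i$. In that case $|y|+|u|\leqq C(1+|\xi|)$. The positive constants $c,C$ may change from line to line.

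2.1. *Two facts about convex functions.* We use Alexandrov's theorem in the following form ([15], Theorem 14.25).

THEOREM 2.1. *Let $h$ be a finite convex function on a Euclidean space. For almost every $S$, $h$ is differentiable at $S$ and there is a symmetric operator $Q$ such that*

$$h(S+\Delta)=h(S)+\langle\nabla h(S),\Delta\rangle+\tfrac12\langle Q\Delta,\Delta\rangle+o(|\Delta|^2),$$

*and every subgradient of $h$ at $S+\Delta$ equals $\nabla h(S)+Q\Delta+o(|\Delta|)$.*

The next lemma adapts the conjugate function argument for the convexity of Chebyshev sets, which goes back to Asplund [1]. A related obstruction to continuity occurs in optimal transport between spaces of unequal dimension [11].

LEMMA 2.1. *Let $G:\mathbb R^n\to\mathbb R^d$ be continuously differentiable, and let $f$ be a real function on $\mathbb R^n$. Suppose that there is a continuous map $t(\theta)$, $\theta\in\mathbb R^d$, which maximizes $\theta'G(t)-f(t)$ for each $\theta$. Let $V$ be the span of the differences $G(t)-G(\tilde t)$. Then*

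(i) *all maximizers for a given $\theta$ have the same value of $G$;*

(ii) *the range of $G(t(\cdot))$ contains a nonempty relatively open subset of $G(0)+V$;*

(iii) $\dim V\leqq n$.

PROOF. The maximum $g(\theta)$ is finite and convex, and $G(t)$ is a subgradient at $\theta$ whenever $t$ is a maximizer. Since $G(t(\theta))$ is a continuous choice of subgradient, $g$ is differentiable. This gives (i).

The conjugate function satisfies $g^*(G(t))\leqq f(t)$, so its domain contains $G(\mathbb R^n)$. Every point in the relative interior of that domain is a subgradient of $g$ somewhere ([13], Theorems 23.4 and 23.5), and hence has the form $G(t(\theta))$. This gives (ii). A continuously differentiable image of $\mathbb R^n$ has Hausdorff dimension at most $n$, and (iii) follows. *Q.E.D.*

2.2. *The density of the observations.* Let $\varphi$ be the density of $\xi$. The map $y\mapsto y-D\gamma(y)$ is a triangular bijection which preserves Lebesgue measure. Hence $y$ has the density

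$$\varphi(y-D\gamma(y)).\tag{2.1}$$

This is Witsenhausen's static reduction [17]. It lets us vary one law without differentiating the others.

LEMMA 2.2. *The infimum of $J$ is unchanged if the laws are required to be smooth with compact support.*

PROOF. Truncate the laws one at a time, in the order $k,k-1,\cdots,1$. When $\gamma_i$ is truncated at level $r$, the controls change only on $\{|u_i|>r\}$, and the later laws are already bounded. So the change in $u$ tends to zero in $L_2$ as $r\to\infty$. Next approximate the bounded laws almost everywhere by uniformly bounded smooth laws of compact support. The costs converge by (2.1) and dominated convergence. *Q.E.D.*

Thus a global minimizer in the class of [8] is optimal in our sense.

2.3. *The regression matrix.* For any strategy define

$$\Phi=Eu\pi',\qquad K_j=\Phi_{jj},\qquad \Omega_{ij}=\Phi_{ij}-(\Phi D)_{ij}K_j,\quad i>j.\tag{2.2}$$

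Then $\Phi\xi$ is the linear regression of $u$ on $\xi$. Let $\Omega_j$ be the column of blocks $\Omega_{ij}$, $i>j$. The vector $\pi_j$ is independent of $(\xi_i)_{i\neq j}$. It follows that $\Phi$ is block lower triangular, that $Ey_j\pi_j'=I$, and that

$$\Omega_j=0\quad\text{if }D_{\cdot j}=0.\tag{2.3}$$

If $\gamma_j$ is Lipschitz, integration by parts in $\xi_j$ gives $K_j=E\,\partial\gamma_j(y_j)$.

LEMMA 2.3. *If $\gamma$ is optimal and all the $\Omega_j$ vanish, then $\gamma_j(y)=K_jy$ almost everywhere, for each $j$.*

PROOF. Let $K$ be block diagonal with blocks $K_j$. The hypothesis says that $\Phi=K+\Phi DK$, or $\Phi=K(I-DK)^{-1}$. So the linear strategy with gains $K_j$ produces the control $\Phi\xi$. By orthogonality, its cost is

$$J(\gamma)-E(u-\Phi\xi)'R(u-\Phi\xi).$$

Optimality forces $u=\Phi\xi$. Then $y=(I-DK)^{-1}\xi$ and $u=Ky$. *Q.E.D.*

## 3. A necessary condition for almost every cost

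Fix $\Gamma,D,R$, and let $-h(S)$ be the infimum of (1.2). Thus

$$h(S)=\sup_\gamma\,[\,2\langle S,\Phi\rangle-Eu'Ru\,].\tag{3.1}$$

This function is finite and convex. If $\gamma$ is optimal for $S$, then $2\Phi$ is a subgradient at $S$. In particular, wherever $h$ is differentiable, all optimal strategies have the same $\Phi$.

Let $\gamma$ have linear growth. A *variation of $\gamma_j$* replaces $\gamma_j$ by $\gamma_j+\varepsilon\psi$, where $\psi$ is smooth with compact support, and keeps the other laws. It multiplies the density (2.1) by

$$\exp\{\varepsilon\pi'D_{\cdot j}\psi-\tfrac12\varepsilon^2\psi'D_{\cdot j}'\Gamma^{-1}D_{\cdot j}\psi\},\qquad\psi=\psi(y_j).\tag{3.2}$$

As functions of $y$, the quantities $u_j$ and $\pi$ change by $\varepsilon\psi$ and $-\varepsilon\Gamma^{-1}D_{\cdot j}\psi$. Hence the new cost $J^\varepsilon$ and the new regression matrix $\Phi^\varepsilon$ are smooth in $\varepsilon$. We write $\delta$ for the derivative at $\varepsilon=0$.

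Convex problems are known to be nondegenerate under almost every linear perturbation; see [5]. The following condition is in that spirit. It does not require the laws to be continuous.

THEOREM 3.1. *Let $p$ be a polynomial in the entries of $\Phi$. For almost every $S$ the following holds. If an optimal strategy of linear growth satisfies $p(\Phi)=0$, then*

$$\delta p(\Phi)=0\tag{3.3}$$

*for every variation of every law.*

PROOF. Let $Z$ be the Borel set of $S$ at which $h$ is differentiable and $p(\frac12\nabla h(S))=0$. It suffices to consider a density point $S$ of $Z$, belonging to $Z$, at which Theorem 2.1 applies.

Put $\nu=\nabla p(\Phi)$. For $S+\Delta\in Z$, the expansion of the gradient gives $\langle\nu,Q\Delta\rangle=o(|\Delta|)$. Since $S$ is a density point, $Q\nu=0$. Therefore

$$h(S+\tau\nu)=h(S)+2\tau\langle\nu,\Phi\rangle+o(\tau^2).\tag{3.4}$$

Fix a variation and let $d=\delta p(\Phi)=\langle\nu,\delta\Phi\rangle$. Optimality and smoothness give $J^\varepsilon\leqq-h(S)+C\varepsilon^2$ for small $\varepsilon$. Using the varied strategy in (3.1), we find

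$$h(S+\tau\nu)\geqq h(S)-C\varepsilon^2+2\tau\langle\nu,\Phi\rangle+2\tau\varepsilon d+O(|\tau|\varepsilon^2).$$

Take $\varepsilon=\tau d/C$. Comparison with (3.4) gives $\tau^2d^2/C\leqq o(\tau^2)$, so $d=0$. *Q.E.D.*

COROLLARY 3.1. *Let $p$ be a nonzero polynomial in $K_1,\cdots,K_k$. For almost every $S$, every optimal strategy of linear growth has $p(K)\neq0$.*

PROOF. Apply Theorem 3.1 to $p$ and all its partial derivatives. If $p(K)=0$, one of these polynomials, say $\tilde p$, vanishes at $K$ and has a nonzero gradient there. Let $j$ be the last index with $\nu_j=\partial\tilde p/\partial K_j\neq0$.

A variation of $\gamma_j$ leaves the earlier $K_i$ unchanged. So (3.3) reads $\langle\nu_j,E\psi(y_j)\pi_j'\rangle=0$. By approximation in $L_2$, this also holds for $\psi(y)=\nu_jy$. That gives $\langle\nu_j,\nu_j\rangle=0$, a contradiction. *Q.E.D.*

## 4. The response to the first control

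4.1. *Assumptions and notation.* Write $x=\xi_1=y_1$. After a linear change of this observation, $x$ has identity covariance. Let the subscript $+$ collect the indices $2,\cdots,k$, and write

$$\xi_+=\Lambda x+N,\qquad B=D_{+1},\qquad\Theta=\{\theta\in\mathbb R^{q_1}:\Lambda\theta\in\operatorname{range}B\}.\tag{4.1}$$

The Gaussian vector $N$ is nondegenerate and independent of $x$. We have $\pi_+=(\operatorname{cov}N)^{-1}N$ and $\pi_1=x-\Lambda'\pi_+$. The space $\Theta$ consists of the private directions of the first controller.

ASSUMPTION 4.1. $\dim\Theta>n$.

This holds whenever $B$ is injective and $q_1>q_2+\cdots+q_k$.

DEFINITION 4.1. *A controller $j\geqq2$ is a relay if $D_{\cdot j}\neq0$. A strategy is regular if it has linear growth, the laws of the relays are Lipschitz, and $\gamma_1$ is uniformly continuous. When $\Theta=\mathbb R^{q_1}$, continuity of $\gamma_1$ may replace uniform continuity.*

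Every strategy with Lipschitz laws is regular.

Fix a regular optimal strategy. Its later laws determine a function $U$ of linear growth such that $u_+=U(\xi_++Bu_1)$. The Gaussian convolution

$$\bar U(z)=EU(z+N)$$

is real analytic. Let $H(x,u_1)$ be the conditional expected cost, given $x$, when the first control takes the value $u_1$ and the later laws are kept. It is continuous, and

$$c|u_1|^2-C(1+|x|^2)\leqq H(x,u_1)\leqq C(1+|x|^2+|u_1|^2).\tag{4.2}$$

Since $J=EH(x,\gamma_1(x))$, the value $\gamma_1(x)$ minimizes $H(x,\cdot)$ for almost every $x$. By continuity it does so for every $x$.

Choose a linear map $F:\Theta\to\mathbb R^n$ with $BF\theta=-\Lambda\theta$. Write $x=\theta+w$, with $\theta\in\Theta$ and $w\in\Theta^\perp$, and put

$$t=u_1-F\theta,\qquad v=(t,u_+),\qquad\bar v(t,w)=\big(t,\bar U(\Lambda w+Bt)\big).$$

Then $u_+=U(\Lambda w+Bt+N)$, which does not involve $\theta$ once $t$ is given. Expanding the cost yields

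$$H(\theta+w,F\theta+t)=H(w,t)-\theta'G(t,w)+(\text{a function of }x).\tag{4.3}$$

Here $G=L\bar v$, and the linear map $L:\mathbb R^\ell\to\Theta$ is defined by

$$L'\theta=2(S_{\cdot1}\theta-R_{\cdot1}F\theta).\tag{4.4}$$

Let $t(\theta,w)=\gamma_1(\theta+w)-F\theta$.

4.2. *Reduction of the private information.* The next theorem holds for every $S$.

THEOREM 4.1. *For a regular optimal strategy, let $V(w)$ be the span of the differences $G(t,w)-G(\tilde t,w)$. There is a subspace $V\subset\Theta$, of dimension at most $n$, which contains every $V(w)$ and equals $V(w)$ on a nonempty open subset of $\Theta^\perp$. If $\Pi$ is the orthogonal projection on $V$, then replacing $t(\theta,w)$ by $t(\Pi\theta,w)$ gives another regular optimal strategy.*

PROOF. By (4.3), Lemma 2.1 applies for each $w$, so $\dim V(w)\leqq n$. If $\Theta^\perp=\{0\}$, take $V=V(0)$. Otherwise choose $w_0$ so that $V=V(w_0)$ has the largest dimension. We claim that $V\subset V(w)$ for all $w$ near $w_0$.

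Suppose not. There are then $w_m\to w_0$ and $\theta_m\in\Theta$, orthogonal to $V(w_m)$, such that $e_m=\Pi\theta_m$ is a unit vector. For every real $s$, the point $t(s\theta_m,w_m)$ minimizes $H(w_m,\cdot)$. By (4.2), these points lie in one bounded set for all $s$ and $m$. By Lemma 2.1(i), $G(t(s\theta_m,w_m),w_m)$ does not depend on $s$. Uniform continuity of $\gamma_1$ gives

$$\sup_s|t(s\theta_m,w_0)-t(s\theta_m,w_m)|\to0.$$

Hence the oscillation in $s$ of $G(t(s\theta_m,w_0),w_0)$ tends to zero as $m\to\infty$.

On the other hand, $t(s\theta_m,w_0)$ maximizes $s\,e_m'G(\cdot,w_0)-H(w_0,\cdot)$, and $H(w_0,\cdot)$ is bounded below. So, as $s\to\pm\infty$, the value of $e_m'G(\cdot,w_0)$ at this point tends to the supremum and to the infimum of that function. Their difference is bounded away from zero for unit vectors $e_m\in V$, because finitely many differences of $G(\cdot,w_0)$ span $V$. This contradiction proves the claim.

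By maximality, $V(w)=V$ near $w_0$. The analytic function $(I-\Pi)(G(t,w)-G(0,w))$ then vanishes on an open set, and hence everywhere.

In either case, (4.3) shows that $(\theta,w)$ and $(\Pi\theta,w)$ have the same minimizers $t$. This proves the last assertion. *Q.E.D.*

THEOREM 4.2. *Let Assumption 4.1 hold. For almost every $S$, each regular optimal strategy admits a matrix $M$ such that*

$$\bar U(z+Bt)=\bar U(z)+Mt\qquad\text{for all }z\in\operatorname{range}[\Lambda\ \ B],\ t\in\mathbb R^n.\tag{4.5}$$

PROOF. Define a linear map $P:\Theta\to\mathbb R^\ell$ by

$$P\theta_0=E[v\,(\theta_0'x)]=\Phi\begin{pmatrix}\theta_0\\ \Lambda\theta_0\end{pmatrix}-\begin{pmatrix}F\theta_0\\0\end{pmatrix}.$$

It is an affine function of $\Phi$, with coefficients independent of $S$. Exclude the null sets that Theorem 3.1 assigns to the minors of $P$.

Make the replacement of Theorem 4.1, which does not change $\bar U$. Now $v$ is independent of $\theta_0'x$ whenever $\theta_0\in\Theta$ is orthogonal to $V$. All such $\theta_0$ lie in the kernel of $P$, and Assumption 4.1 lets us fix a nonzero one. Moreover,

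$$r=\operatorname{rank}P\leqq\dim V\leqq n<\min(\dim\Theta,\ell).$$

The minors of order $r+1$ vanish, and by Theorem 3.1 so do their first variations. At a matrix of rank $r$, this means that $\delta P$ maps the kernel of $P$ into its range. For a variation of $\gamma_1$ we obtain

$$\delta P\,\theta_0=E\big[\partial_t\bar v(t(\theta,w),w)\,\psi(x)\,\theta_0'x\big]\in\operatorname{range}P.$$

Since $\psi$ is arbitrary, continuity shows that the columns of $\partial_t\bar v(t(\theta,w),w)$ lie in the range of $P$ for every $x$. The top block of this matrix is the identity. Thus $r=\dim V=n$, and the range of $P$ is the graph of a matrix $M$. Therefore

$$\partial\bar U(\Lambda w+Bt)B=M\tag{4.6}$$

whenever $t=t(\theta,w)$.

Take $w$ in the open set where $V(w)=V$. By Lemma 2.1(ii), the smooth map $G(\cdot,w)$ carries the range of $t(\cdot,w)$ onto a set of positive $n$ dimensional measure. So that range has positive Lebesgue measure. By analyticity, (4.6) holds for all $t$, and then for all $w$. The vectors $\Lambda w+Bt$ fill the range of $[\Lambda\ \ B]$, and (4.5) follows. *Q.E.D.*

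LEMMA 4.1. *If a strategy of linear growth satisfies (4.5), then $\Omega_1=0$.*

PROOF. By (4.5) and Gaussian integration by parts,

$$E[u_+\mid x]=\bar U(\Lambda x)+Mu_1,\qquad E[u_+\pi_+'\mid x]=\partial\bar U(\Lambda x+Bu_1).$$

Differentiating (4.5) gives $\partial\bar U(\Lambda x+Bu_1)B=M$ and $\partial\bar U(\Lambda x+Bu_1)\Lambda=\partial\bar U(\Lambda x)\Lambda$. Hence $(\Phi D)_{+1}=M$. Since $\pi_1=x-\Lambda'\pi_+$, we also have

$$\Phi_{+1}=E\,\bar U(\Lambda x)x'+MK_1-E\,\partial\bar U(\Lambda x)\Lambda=MK_1.$$

Thus $\Omega_1=0$. *Q.E.D.*

## 5. The linearity theorem

5.1. *Assumptions on the later controllers.* For arbitrary gains $K=(K_i)$, define

$$T_j(K)=D_{j1}+\sum_{1<i<j}D_{ji}K_iT_i(K),\qquad j\geqq2.\tag{5.1}$$

This is the total effect of $u_1$ on $y_j$ when the intervening laws are linear.

ASSUMPTION 5.1. *$D_{j\cdot}\neq0$ for each $j\geqq2$.*

Under this assumption no $T_j$ is the zero polynomial. Indeed, if $D_{ji}=0$ for all $1<i<j$, then $T_j=D_{j1}\neq0$. Otherwise take the last $i$ with $D_{ji}\neq0$. The gain $K_i$ enters (5.1) only through $D_{ji}K_iT_i$, and induction applies.

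ASSUMPTION 5.2. *At least one of the following holds:*

(a) *the rows of $[\Lambda\ \ B]$ which belong to the relays are linearly independent;*

(b) *for each relay $j$, the matrix $T_j(K)$ has rank $q_j$ for some $K$.*

Condition (b) holds if $D_{j1}$ has rank $q_j$ for each relay. Under Assumption 5.1, it also holds if the relays have scalar observations.

5.2. *A law with one linear direction.*

LEMMA 5.1. *Let $\gamma$ have linear growth and let $\gamma_j$ be Lipschitz. Suppose that there are vectors $a\neq0$ and $b$ with $\gamma_j(y+sa)=\gamma_j(y)+sb$ for all $y$ and all real $s$. Then $\Omega_ja=0$. If also $(\delta\Omega_j)a=0$ for every variation of $\gamma_j$, then $\Omega_j=0$.*

PROOF. Regard all random variables as functions of $y$, and put $\rho=D_{\cdot j}'\pi$. The logarithm of (2.1) has derivative $-\pi_j'+\rho'\partial\gamma_j$ with respect to $y_j$. Hence

$$E\big[f\,(\pi_j'-\rho'\partial\gamma_j(y_j))\big]=E\,\frac{\partial f}{\partial y_j}\tag{5.2}$$

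whenever $f(y)$ is locally Lipschitz in $y_j$, and $f$ and this derivative have polynomial growth.

Let $i>j$. In these coordinates $u_i=\gamma_i(y_i)$ does not depend on $y_j$. Apply (5.2) to its components, and put $W=u_i\rho'-Eu_i\rho'$. Since $(\Phi D)_{ij}=Eu_i\rho'$ and $K_j=E\,\partial\gamma_j$, we obtain

$$\Omega_{ij}=E[W\,\partial\gamma_j(y_j)].\tag{5.3}$$

Now $(\partial\gamma_j)a=b$ and $EW=0$. Hence $\Omega_{ij}a=0$, and also $K_ja=b$.

Let $\beta$ be the vector with $a$ in block $j$ and $-D_{lj}b$ in each other block $l$. Put $\zeta=\beta'\pi=a'\pi_j-b'\rho$. Holding $\beta$ fixed, (2.2) gives

$$(\delta\Omega_{ij})a=\delta E[u_i\,\beta'\pi]-(Eu_i\rho')(\delta K_j)a.\tag{5.4}$$

Here $\delta K_j=E\,\partial\psi(y_j)$. By (3.2) and the accompanying change in $\pi$,

$$\delta E[u_i\,\beta'\pi]=E\big[u_i\,(\zeta\,\rho'\psi-\beta'\Gamma^{-1}D_{\cdot j}\psi)\big].$$

When $y_j$ moves in the direction $a$, the derivative of $\pi$ is $\Gamma^{-1}\beta$. So (5.2), applied to the components of $u_i\rho'\psi$ and multiplied by $a$, yields

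$$E[u_i\,\zeta\,\rho'\psi]=E\big[u_i\,(\beta'\Gamma^{-1}D_{\cdot j}\psi+\rho'(\partial\psi)a)\big].$$

Substitution in (5.4) gives

$$(\delta\Omega_{ij})a=E[W\,\partial\psi(y_j)\,a].\tag{5.5}$$

Suppose that (5.5) vanishes for all $\psi$. Then the matrix valued measure $E[W;\,y_j\in\cdot\,]$ is invariant under translations along $a$. Its total variation is finite, so it is zero. Thus $E[W\mid y_j]=0$, and (5.3) gives $\Omega_{ij}=0$. *Q.E.D.*

THEOREM 5.1. *Fix $\Gamma,D,R$, and let Assumptions 4.1, 5.1 and 5.2 hold. For Lebesgue almost every $S$, a regular optimal strategy is linear and is the only optimal strategy, up to null sets. In particular, this applies to every optimal strategy with Lipschitz laws.*

PROOF. Exclude the following null sets of $S$:

- the points where $h$ is not differentiable;
- the set excluded in Theorem 4.2;
- the sets given by Corollary 3.1 for those minors of the $T_j$ which are nonzero polynomials;
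- the sets given by Theorem 3.1 for the entries of the matrices $\Omega_jT_j(K)$, regarded as polynomials in $\Phi$.

Let $\gamma$ be regular and optimal. Then (4.5) holds, and $\Omega_1=0$ by Lemma 4.1. Evaluate the $T_j$ at the gains $K_i=\Phi_{ii}$. Each has its largest possible rank, and in particular is nonzero. We show, by induction over the relays, that

$$\gamma_j(y+T_jt)=\gamma_j(y)+K_jT_jt\qquad\text{for all }y,t.\tag{5.6}$$

Assume (a). For a relay $j$, the block $U_j(z)$ depends only on the relay coordinates of $z$. These take all values as $z$ runs through the range of $[\Lambda\ \ B]$. By (4.5), the continuous function $U_j(z+Bt)-U_j(z)-M_jt$ has zero Gaussian convolution, so it is identically zero.

Now replace $z$ by $z+Bt$. By the induction hypothesis and (5.1), the observation $y_j$ moves by $T_jt$. Since $y_j$ takes every value as $z$ varies, $\gamma_j(y+T_jt)=\gamma_j(y)+M_jt$. Differentiating and taking expectations gives $M_j=K_jT_j$. This proves (5.6).

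Assume (b). We prove the stronger statement that each relay law is affine; its slope is then $K_j$. Suppose that this is known for the relays before $j$. Set $x=0$ and force $u_1=t$. Then $y_j$ is Gaussian, with mean $T_jt$ plus a constant, and with a nonsingular covariance independent of $t$. By (4.5), $E\gamma_j(y_j)$ is affine in $t$. Since $T_j$ is onto, a nondegenerate Gaussian convolution of $\gamma_j$ is affine. Hence $\gamma_j$ is affine, and (5.6) holds again.

For a relay $j$, let $a$ be a nonzero column of $T_j$. By (5.6) and Lemma 5.1, $\Omega_ja=0$. Theorem 3.1 then gives $\delta(\Omega_ja)=0$. A variation of $\gamma_j$ does not change $a$, which depends only on earlier gains. So $(\delta\Omega_j)a=0$ for these variations, and Lemma 5.1 gives $\Omega_j=0$.

The remaining $\Omega_j$ vanish by (2.3). Since $h$ is differentiable at $S$, every optimal strategy has this same $\Phi$. By Lemma 2.3, each of them is the linear strategy with gains $K_j$. *Q.E.D.*

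5.3. *Costs for which no smooth optimum exists.* The next argument uses the quantization idea of [16] and [10].

THEOREM 5.2. *Fix $\Gamma,D,R$, and let Assumptions 4.1 and 5.1 hold. There is a nonempty open set of $S$ on which no linear strategy is optimal. If Assumption 5.2 also holds, then, for almost every $S$ in this set, $J$ has no minimizer among laws with bounded continuous derivatives.*

PROOF. Choose a linear map $Z:\Theta\to\mathbb R^\ell$ of rank greater than $n$. For $s>0$, choose $S$ so that $S\pi=sRZ\theta$. Up to a constant, the cost is $E|u-sZ\theta|_R^2$, where $|u|_R^2=u'Ru$.

Under a linear strategy, $v$ depends on $\theta$ only through $t$, so its coefficient of $\theta$ has rank at most $n$. Since $u=v+(F\theta,0)$, there is a $c_0>0$ such that every linear strategy costs at least $c_0s^2$ when $s$ is large.

Partition the space of $x$ into finitely many cells, with labels $\alpha(x)$, and choose vectors $z^\alpha\in\mathbb R^\ell$ such that $E|z^{\alpha(x)}-Z\theta|_R^2<c_0/2$. By Assumption 5.1, a small perturbation makes the vectors $D_{j\cdot}z^\alpha$ distinct for each $j\geqq2$.

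Let the first controller apply $sz_1^{\alpha(x)}$. Let controller $j$ apply $sz_j^\alpha$, where $sD_{j\cdot}z^\alpha$ is nearest to $y_j$. As $s\to\infty$, all controllers select $\alpha(x)$ with probability tending to one, while $u/s$ stays bounded. The cost is therefore less than $c_0s^2$ for large $s$.

The infima over all strategies and over linear strategies are both finite concave functions of $S$. So the strict inequality between them holds on an open set. The last assertion follows from Theorem 5.1 and Lemma 2.2. *Q.E.D.*

EXAMPLE 5.1. In (1.3), let the controls and the later outputs be scalar, let $A_1$ be invertible, and let $c_{i+1}b_i\neq0$ for $1\leqq i<k$. Then Assumptions 5.1 and 5.2(b) hold. In the original coordinates, the rows of $\Lambda$ are $c_jA_{j-1}\cdots A_1$, and $B=\Lambda A_1^{-1}b_1\neq0$. Thus $\dim\Theta=1+\dim\ker\Lambda$. Theorems 5.1 and 5.2 apply, for any horizon, as soon as one direction of the initial state is unobservable from the later outputs.

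## 6. Discontinuity in problems with two controllers

THEOREM 6.1. *Let $k=2$, let $B=D_{21}$ be square and invertible, and let $q_1>n$. For every $R$ and almost every $S$, an optimal strategy whose first law has a continuous version is linear. The same conclusion holds for every $S$ for which the map $L$ of (4.4) is injective.*

PROOF. Here $\Theta=\mathbb R^{q_1}$ and there are no relays. We first check that an optimal strategy has linear growth.

The optimal $\gamma_2(z)$ is a linear function of $E[(\xi,u_1)\mid y_2=z]$, and $u_1=B^{-1}(y_2-\xi_2)$. Let $f$ be the density of $y_2$. By (2.1), for small $c$,

$$f(z)\,E[e^{c|\xi|^2}\mid y_2=z]\leqq C,\qquad f(z)\geqq e^{-C(1+|z|^2)}.$$

Jensen's inequality gives $E[|\xi|\mid y_2=z]\leqq C(1+|z|)$, so $\gamma_2$ has linear growth. By (4.2), so has $\gamma_1$. A strategy with continuous $\gamma_1$ is therefore regular, and Theorem 5.1 gives the first assertion.

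Now let $L$ be injective. By Theorem 4.1, the differences of $\bar v(t)=(t,\bar U(Bt))$ span a space of dimension at most $n$. This space projects onto the first $n$ coordinates, so it is the graph of a matrix $M$. Thus (4.5) holds, and Lemmas 4.1 and 2.3 finish the proof. *Q.E.D.*

EXAMPLE 6.1. Let $x^1,x^2,N$ be independent standard normal variables. Let the first controller see $(x^1,x^2)$, and let the second see $\sigma x^1+u_1+N$. The cost is

$$E[\kappa^2u_1^2+(\sigma x^1+u_1-u_2-\tau x^2)^2].$$

This is Witsenhausen's problem with a target $\tau x^2$ known to the first controller. With $t=\sigma x^1+u_1$, we find $L(t,u_2)=2(\kappa^2\sigma t,\ \tau(t-u_2))$. Hence, *for all $\kappa,\sigma,\tau>0$, an optimal first law is either linear or has no continuous version.*

EXAMPLE 6.2. Shannon [14] pointed out a topological obstacle to faithful continuous coding of a source into a channel of lower dimension. Theorem 4.1 gives a corresponding statement about mean square optimal encoders. Let $x\in\mathbb R^m$ and $N\in\mathbb R^n$ be independent standard normal vectors, with $m>n$. Put $y_2=u_1+N$, and minimize

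$$E[\lambda|u_1|^2+|x-u_2|^2].$$

*For every $0<\lambda<1$, no optimal encoder is continuous.*

Suppose that one is. The strategy is regular, as in the last proof. By Theorem 4.1 with $F=0$, and a rotation, some optimal encoder depends only on $x^1,\cdots,x^n$. If it uses power $np$, the Gaussian capacity and rate distortion formulas [4] bound its distortion below by $m-n+n/(1+p)$. The encoder $\sqrt p\,(x^1,\cdots,x^n)$, with its linear decoder, attains this bound. That linear pair is therefore optimal, and minimizing over $p$ gives $(1+p)^2=1/\lambda$.

We improve it by a rare signal, of the kind used in [9]. Choose $a,b>0$ with $1+p<a^2<b^2<1/\lambda$. On the event $A=\{s<x^m<s+1\}$, replace the first component of $u_1$ by $bs$. Whenever the first component of $y_2$ exceeds $as$, set $u_2^1=0$ and $u_2^m=s$.

Given $A$, the expected cost changes by $(\lambda b^2-1+o(1))s^2$, which is negative for large $s$. Off $A$, the added cost is at most a polynomial in $s$ times $\exp\{-a^2s^2/[2(1+p)]\}$. This is of smaller order than the probability of $A$. The total cost decreases, a contradiction.

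6.1. *Remark on the scope of the results.* The theorems concern global optima, whereas the multiplier rule of [8] also applies to local ones. They do not assert that an optimum exists; for existence results see [3]. The null set in Theorem 5.1 is not identified, and a specially structured family of costs could lie inside it. The second assertion of Theorem 6.1 and the two examples above have no exceptional set. We do not know whether Theorem 5.1 remains true without Assumption 4.1 or without Assumption 5.2.
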